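# Navigating Self-Supporting Sets in MDPs of Bounded Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a set of states self-supporting if each of its members can be reached in $L$ expected steps by a policy that resets outside the set. Lim and Auer (2012) showed that learning the largest such set can take exponential time, and turned to its incrementally reachable subset. We ask what the whole set costs when, for every $R$, at most $N(R)$ states are reachable in $R$ expected steps. The answer is governed by the growth function composed with itself: about $LA\,N(LN(L))$ exploration steps are necessary and sufficient, where $A$ is the number of actions. For polynomial growth of degree $d$ and fixed accuracy, the minimax cost is $\tilde\Theta(AL^{d^2+d+1})$. The state space and the branching factor may both be infinite.

**Keywords:** autonomous exploration, reinforcement learning, volume growth, sample complexity

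## 1. Introduction

Lim and Auer (2012) considered three sets of states that an agent without rewards might learn to reach. The largest, $\mathcal S_L$, contains everything reachable in $L$ expected steps. The second, $\mathcal S_L^\circ$, requires the states used on the way to belong to the set as well. The smallest, $\mathcal S_L^\rightarrow$, also requires that the states can be acquired one after another. They proved negative results for the first two sets and gave an algorithm for the third. The bounds for $\mathcal S_L^\rightarrow$ have since been much improved (Tarbouriech et al., 2020; Cai et al., 2022; Chen et al., 2023). For $\mathcal S_L^\circ$ in an unbounded state space we know of no positive result.

The environment that makes $\mathcal S_L^\circ$ hard has $O(L^2)$ states within $3L/2$ expected steps, but exponentially many within $O(L^2)$ steps. It is small at one scale only. Does an agent still need incrementality if its environment is small at every scale?

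We show that it does not, and we determine the price of doing without. Under polynomial growth of degree $d$, the three sets behave in three different ways. The exponent of $L$ is linear in $d$ for $\mathcal S_L^\rightarrow$, by earlier work. It is exactly $d^2+d+1$ for $\mathcal S_L^\circ$. For $\mathcal S_L$ there is no finite bound when $d>1$.

## 2. Problem Definition

The environment is an MDP with a countable state space $\mathcal S$, a starting state $s_0$, $A$ actions, and unknown transition probabilities $P$. One action, RESET, leads from every state to $s_0$. The learner sees only its own trajectory. Policies may depend on the history. We write $\tau(s|\pi)$ for the expected time that $\pi$ takes from $s_0$ to $s$, and $\tau^*(s)=\min_\pi\tau(s|\pi)$. A *policy on* $C\subseteq\mathcal S$ chooses RESET in all states outside $C$.

**Definition 1 (Reachable sets)** *Let $\mathcal T_L(C)$ be the set of states $s$ with $\tau(s|\pi)\le L$ for some policy $\pi$ on $C$. Then*

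- *$\mathcal S_L=\mathcal T_L(\mathcal S)$,*
- *$\mathcal S_L^\circ$ is the largest set $C$ with $C\subseteq\mathcal T_L(C)$,*
- *$\mathcal S_L^\rightarrow$ is the smallest set $C$ with $\mathcal T_L(C)\subseteq C$.*

These are the sets of Lim and Auer, with $\mathcal S_L^\rightarrow$ in the fixed point form of Chen et al. (2023, Lemma 1). They satisfy $\mathcal S_L^\rightarrow\subseteq\mathcal S_L^\circ\subseteq\mathcal S_L$.

**Definition 2 (Growth)** *A growth function is a function $N:[1,\infty)\to[2,\infty)$ for which $N(R)/R$ is nondecreasing. An MDP has growth $N$ if $|\mathcal S_R|\le N(R)$ for all $R\ge1$. Growth of degree $d$ means $N(R)=\kappa R^d$, for real constants $\kappa\ge2$ and $d\ge1$.*

In particular $N(R)\ge2R$. Cai et al. (2022) use a polynomial condition of this kind for the incremental sets. The condition counts only states that can be reached on purpose. A single action may still have infinitely many possible outcomes.

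**Definition 3 (Exploration cost)** *Given $N$, $L$, $A$ and $\varepsilon\in(0,1]$, let $T^\circ$ be the least $T$ for which some learner has the following property. On every MDP with $A$ actions and growth $N$, with probability at least $3/4$, it stops within $T$ steps and outputs for each $s\in\mathcal S_L^\circ$ a policy $\pi_s$ with $\tau(s|\pi_s)\le(1+\varepsilon)L$.*

### 2.1. Negative Results

A growth condition does not make $\mathcal S_L$ learnable. The MDPs in Proposition 2 of Lim and Auer (2012) consist of $W$ parallel paths of length $L$, one of which is entered at random. They have $|\mathcal S_R|\le2$ for $R<W$, and at most $WL+2$ states in all. For large $W$ they therefore have growth of any prescribed degree $d>1$, and that proposition excludes every finite exploration bound.

For $\mathcal S_L^\circ$ we prove the following lower bound. It applies even to the task of visiting a state once.

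**Theorem 4** *Let $N$ be a growth function and $A\ge3$. Put $\ell=\lfloor L/2\rfloor$ and $k=\lceil8\ln(16N(LN(L)))\rceil$, and suppose $L\ge10k$. For every learner there are an MDP with growth $N$ and a state $g\in\mathcal S_L^\circ$ such that the probability of visiting $g$ within*

$$\frac{(A-2)\,\ell}{3072}\;N\!\left(\ell\left\lfloor\frac{N(\ell)}{8k}\right\rfloor\right)$$

*steps is at most $1/4$. Consequently $T^\circ+8L+1$ exceeds this quantity.*

The proof is in the appendix. The composition arises as follows. The route to $g$ scatters the agent over nearly $N(L)$ states, all of which are easily reached from $g$. Until $g$ is found, they look like states at distance $LN(L)$. There is room for about $N(LN(L))$ states at that distance, and trying one action in one of them costs about $L$ steps.

High accuracy carries a separate cost. The next statement adapts the lower bound of Cai et al. (2022) to our class of MDPs.

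**Proposition 5** *For growth of degree $d$, $A\ge3$ and sufficiently large $L$, we have $T^\circ=\Omega(AL^{d+1}/\varepsilon^2)$.*

### 2.2. Positive Results

Our algorithm uses only one property of $\mathcal S_L^\circ$: its states have policies that act in few places.

**Definition 6** *Let $\mathcal S_{L,n}$ be the union of $\mathcal T_L(C)$ over all sets $C$ with $|C|\le n$.*

Under growth $N$ we have $\mathcal S_L^\circ\subseteq\mathcal S_{L,n}$ for $n=\lfloor N(L)\rfloor$. A first observation is that such states become incrementally reachable at a larger radius.

**Proposition 7** $\mathcal S_{L,n}\subseteq\mathcal S^\rightarrow_{(n+1)(L+1)}$.

For degree $d$, one could therefore find a superset of $\mathcal S_L^\circ$ by running an incremental learner with radius $R\approx L^{d+1}$ on $S\approx R^d$ states. This is too expensive. The bounds of Cai et al. (2022) and Chen et al. (2023) contain a term $R^3S^2A\approx AL^{(d+1)(2d+3)}$. Even their leading term $RSA\approx AL^{(d+1)^2}$ exceeds Theorem 4 by a factor $L^d$. The algorithm of the next section closes the gap.

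**Theorem 8** *Let the MDP have growth $N$, and let $L\ge1$, $n\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, algorithm* ReplayExplore

- *stops after*
$$O\!\left(\frac{LA\,N(R)}{\varepsilon^2}\,\log^3\frac2\varepsilon\,\log^3\frac{AN(R)}\delta\right)$$
*steps, where $R=O\big(\frac{Ln}{\varepsilon}\log^2\frac2\varepsilon\big)$ is defined in (1),*
- *returns a set $\mathcal G\supseteq\mathcal S_{L,n}$,*
- *and returns for each $g\in\mathcal G$ a policy $\pi_g$ with $\tau(g|\pi_g)\le(1+\varepsilon)L$.*

For small $\varepsilon$ it is better to run the algorithm with constant accuracy and improve the policies afterwards.

**Proposition 9** *Let $S=N(2L)$. Suppose we are given a set $\mathcal G\supseteq\mathcal S_L^\circ$ and policies that reach its states in $2L$ expected steps. Then, with probability at least $9/10$, another $\tilde O(LSA/\varepsilon^2+LS^2A/\varepsilon+L^3S^2A)$ steps suffice to find $(1+\varepsilon)L$-step policies for all of $\mathcal S_L^\circ$.*

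Together these results determine the cost under polynomial growth. Constants below may depend on $\kappa$ and $d$.

**Corollary 10** *Consider growth of degree $d\ge1$, with $A\ge3$ and $L$ sufficiently large. For each fixed $\varepsilon\in(0,1]$,*

$$\Omega\big(AL^{d^2+d+1}/\log^dL\big)\;\le\;T^\circ\;\le\;O\big(AL^{d^2+d+1}\log^3(AL)\big).$$

*If $d\ge2$, then uniformly over $\varepsilon\in(0,1]$,*

$$T^\circ=\tilde\Theta\left(AL^{d^2+d+1}+\frac{AL^{d+1}}{\varepsilon^2}\right).$$

The second term is the familiar cost of incremental exploration. Thus for $d\ge2$ the price of dropping incrementality is additive and independent of the accuracy.

Slightly faster growth already rules out a bound polynomial in $N(L)$. For $N(R)=2Re^{(\ln R)^2}$ and fixed $A\ge3$ and $\varepsilon$, Theorems 4 and 8 give $\ln T^\circ\sim(\ln L)^4$, whereas $\ln N(L)\sim(\ln L)^2$.

## 3. Algorithm ReplayExplore

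A *plan* $\pi$ is a deterministic stationary policy that chooses an action other than RESET in at most $n$ states. The set of these states is $C_\pi$. The algorithm simulates plans on the transitions it has stored, and executes a plan in the environment only when the simulation shows that data are missing.

The parameters are

$$\Gamma=\lceil2L+2\rceil\left\lceil\log_2\frac8\varepsilon\right\rceil,\qquad \eta=\frac{\varepsilon L}{60(\Gamma+1)},\qquad \theta=\frac\eta n,\qquad R=\frac{12(\Gamma+1)}\theta, \tag{1}$$

together with $\iota=\ln(AN(R)/\delta)$ and $m=\lceil c_0n\iota/\eta^2\rceil$, where $c_0$ is a sufficiently large absolute constant.

> **Input:** $L$, $n$, $\varepsilon$, $\delta$, $N$, the actions, and $s_0$.
>
> **Output:** A set $\mathcal G$ and a policy $\pi_g$ for each $g\in\mathcal G$.
>
> 1. Set $\mathcal K\leftarrow\{s_0\}$. All queues $Q(s,a)$ are empty.
> 2. While some plan $\pi$ with $C_\pi\subseteq\mathcal K$ is open (Section 3.1), perform a round:
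>
>    (a) **Data Collection.** Execute $\pi$ for $6m$ episodes, each consisting of $2\Gamma$ steps and a RESET. For each transition $(s,a,s')$, append $s'$ to $Q(s,a)$.
>
>    (b) **State Discovery.** Add to $\mathcal K$ each state that at least $3\theta m$ of these episodes visited by time $\Gamma$.
>
> 3. **Policy Selection.** Let $\mathcal G$ consist of the states $g$ that pass test (2) for some plan $\pi$ with $C_\pi\subseteq\mathcal K$. Let $\pi_g$ be the restarted version of such a plan.

Figure 1: Algorithm ReplayExplore

### 3.1. Replaying a Plan

A *replay* of $\pi$ generates $m$ episodes, one after another, without touching the environment. Each starts in $s_0$ and lasts up to $\Gamma$ steps. From $s\notin C_\pi$ the episode moves to $s_0$. From $s\in C_\pi$ it moves to the first entry of $Q(s,\pi(s))$ that this replay has not yet read. If no entry is left, the episode *stalls at $s$* and ends there. Every new replay reads the queues from their beginning.

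The plan is *open* if at least one of the following holds:

- **(O1)** More than $4\eta m$ replayed episodes stall.
- **(O2)** Some set $U\subseteq\mathcal S\setminus\mathcal K$ with $|U|\le n$ is visited by more than $4\eta m$ replayed episodes.

### 3.2. State Discovery

Membership in $\mathcal K$ certifies only that a state is reachable in $R$ steps. The algorithm never makes a separate trip to such a state. By (O1) and (O2), it pursues a group of states only when one plan reaches the group with probability of order $\eta$ or more. This saves the factor $L^d$ mentioned after Proposition 7. The restriction $|U|\le n$ keeps the algorithm from chasing an endless supply of new states.

### 3.3. Policy Selection

Let $\hat F_t$ be the fraction of the replayed episodes of $\pi$ that have not visited $g$ by time $t$. A stalled episode visits no further states. The test is

$$\sum_{t=0}^{\Gamma}(\hat F_t+\eta)\le(1+\varepsilon)L\,(1-\hat F_\Gamma-\eta). \tag{2}$$

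Only states that occur in the replay can pass. The *restarted version* $\bar\pi$ follows $\pi$ for $\Gamma$ steps, resets, and repeats. Let $F_t$ be the true probability that $\pi$ has not visited $g$ by time $t$. Conditioning on the first attempt, as in Lim and Auer (2012, Lemma 13), gives

$$\tau(g|\bar\pi)=\frac{\sum_{t=0}^\Gamma F_t}{1-F_\Gamma}. \tag{3}$$

## 4. Analysis of Algorithm ReplayExplore and Proof of Theorem 8

A plan $\pi$ induces a Markov chain $X_0=s_0,X_1,\dots$. Let $T_U$ be the first time $t\ge0$ with $X_t\in U$, and put

$$h_\pi(U)=\Pr\nolimits_\pi(T_U\le\Gamma),\qquad \mu_\pi(s)=\sum_{t<2\Gamma}\Pr\nolimits_\pi(X_t=s).$$

We give each state a weight and show that every round makes progress on states of total weight at least $\eta$. Where a lemma is followed by a sketch, its complete proof is in Appendix B.

Since $N(R)\ge R$, the logarithms of $\Gamma$, $n$, $1/\eta$ and $m$ are all $O(\iota+\log c_0)$. We use this in the union bounds.

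### 4.1. Weights

**Lemma 11** *Let $w(s)=(\Gamma+1)/\max\{1,\tau^*(s)\}$. Then $h_\pi(s)\le w(s)$ for every plan $\pi$. In particular, $h_\pi(s)\ge\theta/12$ implies $s\in\mathcal S_R$. Moreover,*

$$\sum_{s\in\mathcal S_R}w(s)\le\frac\theta{12}N(R)\,(1+\ln N(R)).$$

**Proof** By (3), $\tau^*(s)\le(\Gamma+1)/h_\pi(s)$, which gives the first two claims. List $\mathcal S_R$ in increasing order of $\tau^*$, and let $t_j$ be the value of $\max\{1,\tau^*\}$ at the $j$-th state. Then $j\le N(t_j)\le t_jN(R)/R$. The $j$-th weight is therefore at most $(\Gamma+1)N(R)/(Rj)=\theta N(R)/(12j)$. Sum over $j\le N(R)$. ■

### 4.2. Accuracy of Replays

For a replay, let $\sigma$ be the fraction of episodes that stall, and let $\hat h_t(U)$ be the fraction that visit $U$ by time $t$.

**Lemma 12** *With probability at least $1-\delta/2$, every replay of a plan $\pi$ with $C_\pi\subseteq\mathcal S_R$, at any time during the algorithm, has the following properties.*

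*(i) For all $U\subseteq\mathcal S$ with $|U|\le n$ and all $t\le\Gamma$,*

$$\Pr\nolimits_\pi(T_U\le t)-\eta-\sigma\;\le\;\hat h_t(U)\;\le\;\Pr\nolimits_\pi(T_U\le t)+\eta.$$

*(ii) Let $B$ be the set of states $s$ at which an episode stalls although $|Q(s,\pi(s))|\ge3m\mu_\pi(s)$. Then $h_\pi(B)<\eta$.*

**Proof Sketch** For a fixed plan and fixed queue lengths, the replayed episodes are prefixes of independent true episodes. There are only $e^{O(n\iota)}$ such choices, so (i) follows by uniform convergence.

Part (ii) cannot be proved one state at a time, because the failure probability at a rarely visited state is far too large for this union bound. Instead we weight each visit to $B$ by the expected time until the next one, truncated at $\Gamma$. The weighted number of visits concentrates at a rate set by $h_\pi(B)$, however the visits to different states are correlated. ■

### 4.3. Data Collected in a Round

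**Lemma 13** *Suppose a round executes $\pi$. Given the past, the following hold with probability at least $1-2Re^{-\theta m/6}$.*

*(i) Every state added to $\mathcal K$ has $h_\pi(s)\ge\theta/12$.*

*(ii) Every state with $h_\pi(s)\ge\theta$ is in $\mathcal K$ after the round. If it lies in $C_\pi$, then $Q(s,\pi(s))$ gains at least $3m\mu_\pi(s)$ entries.*

**Proof Sketch** The claims about $\mathcal K$ are binomial tail bounds. They can be summed over infinitely many states because $\sum_sh_\pi(s)\le\Gamma+1$. For the queues, the doubled episode length ensures that the number of visits to $s$ has second moment at most $4\mu_\pi(s)^2/h_\pi(s)$. ■

### 4.4. Bound on the Number of Rounds

**Lemma 14** *With probability at least $1-\delta$, the conclusions of Lemma 12 hold, $\mathcal K\subseteq\mathcal S_R$ throughout, and the number of rounds is at most*

$$\Lambda=\frac{AN(R)}{12n}\,(1+\ln N(R))\,(1+\log_2(m\Gamma)).$$

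**Proof** Since $\theta m\ge c_0\iota$, we have $(\Lambda+1)\,2Re^{-\theta m/6}\le\delta/2$ for large $c_0$. We may therefore assume the conclusions of Lemma 12, and those of Lemma 13 for the first $\lfloor\Lambda\rfloor+1$ rounds. During these rounds $\mathcal K\subseteq\mathcal S_R$, by Lemmas 13(i) and 11. Consider one of them, with plan $\pi$.

Suppose (O1) holds, and let $B_0\subseteq C_\pi$ be the set of states at which the replay stalls. Lemma 12(i) gives $h_\pi(B_0)>3\eta$. Remove from $B_0$ the set $B$ of Lemma 12(ii) and all states with $h_\pi(s)<\theta$. The remaining states satisfy

$$\sum_sh_\pi(s)>3\eta-\eta-n\theta=\eta.$$

We *charge* each of them. The queue of a charged state has some length $q<3m\mu_\pi(s)$, so by Lemma 13(ii) it has length at least $2q+1$ after the round. Also $q+1\le m\Gamma$, since the replay requested entry $q+1$. Hence a state is charged in this way at most $1+\log_2(m\Gamma)$ times for each of the $A-1$ possible actions.

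Otherwise (O2) holds for some $U$, and $h_\pi(U)>3\eta$. We charge the states of $U$ with $h_\pi(s)\ge\theta$. Their values $h_\pi(s)$ sum to more than $\eta$. They all enter $\mathcal K$, so a state is charged in this way at most once.

By Lemma 11, each round thus charges states of $\mathcal S_R$ with total weight more than $\eta$. No state is charged more than $A(1+\log_2(m\Gamma))$ times. The bound on the total weight now leaves room for at most $\Lambda$ rounds. ■

### 4.5. Proof of Theorem 8

**Proof** We work on the event of Lemma 14. The number of steps is at most

$$6m(2\Gamma+1)\Lambda=O\big(AN(R)\,\Gamma\iota^3/\eta^2\big),$$

which is the stated bound.

At termination no plan with $C_\pi\subseteq\mathcal K$ is open. For every such plan, every $g$ and every $t\le\Gamma$, Lemma 12(i) gives

$$F_t-\eta\le\hat F_t\le F_t+5\eta. \tag{4}$$

If test (2) is passed, then $F_\Gamma<1$, and (3) and (4) give $\tau(g|\bar\pi)\le(1+\varepsilon)L$.

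It remains to show that every $g\in\mathcal S_{L,n}$ passes. Let $g\in\mathcal T_L(C)$ with $|C|\le n$. After merging the states outside $C\cup\{g\}$, reaching $g$ by a policy on $C$ is a finite stochastic shortest path problem with unit costs. It has a deterministic stationary policy $\pi^*$ that is optimal from every state (Bertsekas and Tsitsiklis, 1991). This policy is a plan. Because RESET is available, it takes at most $L+1$ expected steps from any state. Write $F_t^*=\Pr_{\pi^*}(T_g>t)$. Then

$$\sum_{t\ge0}F^*_t\le L,\qquad F^*_\Gamma\le\varepsilon/8,$$

where the second bound is Markov's inequality applied to successive blocks of $\lceil2L+2\rceil$ steps.

Let $U=C_{\pi^*}\setminus\mathcal K$, and let $\pi$ agree with $\pi^*$ except that it resets on $U$. Then $C_\pi\subseteq\mathcal K$, so $\pi$ is not open, and Lemma 12(i) gives $h_\pi(U)\le9\eta$. The two plans behave identically until $U$ is visited, so $F_t\le F_t^*+9\eta$. By (4), $\hat F_t+\eta\le F_t^*+15\eta$.

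The left side of (2) is therefore at most $L+15\eta(\Gamma+1)=(1+\varepsilon/4)L$. Since $15\eta\le\varepsilon/8$, the right side is at least $(1+\varepsilon)(1-\varepsilon/4)L\ge(1+\varepsilon/2)L$. Thus $g\in\mathcal G$. ■

### 4.6. Discussion

Chen et al. (2023) contrast the learnability of the least fixed point of $\mathcal T_L$ with the exponential hardness of other fixed points. Corollary 10 shows that under polynomial growth even the greatest fixed point has polynomial cost. Tarbouriech et al. (2022) learn all of $\mathcal S_L$, but their tabular bound scales with the total number of states, which Definition 2 does not limit.

Replaying stored transitions, and executing a policy when its replay fails, is the online trajectory synthesis of Wang et al. (2020). Uniform convergence over reusable trajectories goes back to Kearns et al. (2000). Wang et al. keep a separate buffer for each simulated trajectory, and their bound is a polynomial of high degree in the size of the state space. To be linear in $N(R)$ we share the queues among all episodes, which requires Lemma 12(ii). The sum of weights in Lemma 11 is a truncated relative of the coverability coefficient of Xie et al. (2023). The doubling argument is as in Jaksch et al. (2010).

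Our lower bound combines the two constructions of Lim and Auer. The randomized tree and the return tree come from their Proposition 4, and the parallel locks from their Proposition 2. What is new is that the combination can be made small at every scale while forcing the learner to pay for almost every state and action in it.

Three limitations remain. ReplayExplore enumerates plans, so its computation is exponential in $n$, although its exploration is near-optimal. It also needs the growth function as an input. Finally, for $1\le d<2$ we have not determined the joint dependence on $L$ and $\varepsilon$ over the whole range.

## Appendix A. Proofs for Section 2

We use the Chernoff bound $\Pr(Y\ge r)\le(e\,\mathrm EY/r)^r$, valid for binomial $Y$ and real $r>\mathrm EY$.

### A.1. Proof of Theorem 4

**Proof** Let $b=A-1$ and $W=\lfloor N(\ell)/(8k)\rfloor$. Since $N(\ell)\ge2\ell\ge10k$, we have $W\ge1$. Let $M=2^D$ be the largest power of two with

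$$8kWM\le N(W\ell).$$

The value $M=1$ satisfies this inequality, so $D\ge0$. As $W\ell\le LN(L)$, both $D$ and $\lceil\log_2(2kW)\rceil$ are at most $k$.

*Construction.* The MDP has four parts. Any action not described leads to $s_0$.

- The *corridor* is a deterministic path $s_0,\dots,s_{\ell-1}$.
- The *tree* is a complete binary tree of depth $D$ whose nodes are disjoint sets of $W$ states. An action in $s_{\ell-1}$ leads to a uniformly random state of the root. In each state of an inner node, actions $a_0$ and $a_1$ lead to a uniformly random state of the left and right child, respectively.
- Each state of each leaf is the first state of its own *lock*, a path of $k$ states. In each lock state one secret action, among the $b$ actions other than RESET, moves forward. Taking the secret action in the last state *opens* the lock. This leads to $g$ if the lock belongs to a distinguished leaf $z$, and to $s_0$ otherwise.
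- The *core* consists of the nodes on the path to $z$ and the locks of $z$. It has $W(D+k)\le2kW$ states. The *return tree* is a balanced deterministic binary tree with root $g$ whose leaves are the core states. It has fewer than $2kW$ inner states and depth at most $k$.

Let $I$ consist of the corridor, the core and the return tree. A policy on $I$ reaches $g$ in $\ell+D+k$ steps. Each state of $I$ is therefore reached by a policy on $I$ in at most $\ell+3k\le L$ steps. Hence $g\in I\subseteq\mathcal S_L^\circ$.

*Growth.* A state $u\notin I$ lies in a node $v$ off the path to $z$, or in a lock of such a node. To reach $u$, the agent must enter $v$ at one particular state. Each entry into $v$ does so with probability $1/W$. Each entry also requires a new passage through the corridor, because no state below $v$ leads to $g$ except through $s_0$. Thus $\tau^*(u)\ge W\ell$. There are now three cases.

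- If $1\le R<\ell$, only corridor states are reachable, and $|\mathcal S_R|\le R+1\le N(R)$.
- If $\ell\le R<W\ell$, then $|\mathcal S_R|\le|I|\le\ell+4kW\le N(\ell)$.
- If $R\ge W\ell$, we count all states. There are at most $\ell+4kWM\le N(W\ell)$.

So the MDP has growth $N$.

*Finding $g$.* Choose $z$ and all secret actions independently and uniformly. Let $\mathcal M_0$ be the MDP with the same secret actions in which every opened lock leads to $s_0$. The runs in the two MDPs agree until a lock of $z$ is opened, and the run in $\mathcal M_0$ is independent of $z$. Put

$$r=k(b-1)/4,\qquad V=\lfloor Wr/6\rfloor,\qquad T=\ell MWr/48.$$

It suffices to show that, after at most $T$ steps in $\mathcal M_0$, the expected number of leaves with an opened lock is at most $M/4$.

There are at most $T/\ell$ entries into leaves. So at most $M/8$ leaves are entered more than $V$ times.

Now fix a leaf and one of its locks. The probability that the lock receives at least $r$ of the first $V$ entries into the leaf is at most $(e/6)^r\le2^{-k/4}\le e^{-k/8}$.

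Each entry allows at most one wrong guess. Draw $\rho_1,\dots,\rho_k$ independently and uniformly from $\{0,\dots,b-1\}$, and declare the secret action of the $j$-th lock state to be the $(\rho_j+1)$-th distinct action tried there, not counting RESET. This leaves the law of the run unchanged: until the secret is found, a new action is correct with probability one over the number of untried actions. Opening the lock takes at least $\sum_j\rho_j$ wrong guesses, and Hoeffding's inequality gives $\Pr(\sum_j\rho_j\le r)\le e^{-k/8}$.

The probability that some lock of the leaf is opened during its first $V$ entries is thus at most $2We^{-k/8}\le1/8$. The expected number of leaves with an opened lock is at most $M/8+M/8$, as required. By averaging, some fixed choice of $z$ and of the secret actions gives probability at most $1/4$ of visiting $g$. Maximality of $M$ gives $16kWM>N(W\ell)$, and so $T\ge(A-2)\ell N(W\ell)/3072$.

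*The bound on $T^\circ$.* Take a learner as in Definition 3 and stop it after at most $T^\circ$ steps. Then reset and follow its policy for $g$ for $\lfloor8L\rfloor$ steps. By Markov's inequality this visits $g$ with probability at least $\frac34\cdot\frac34>\frac14$. Hence $T^\circ+8L+1>T$. ■

### A.2. Proof of Proposition 5

**Proof** Let $\ell=\lfloor L/2\rfloor$ and $b=A-1$, and let $M$ be a power of two in $(N(\ell)/8,N(\ell)/4]$. A corridor of $\ell$ steps leads to the root of a deterministic binary tree with $M$ leaves. For large $L$, the number $\lambda=L-\ell-\log_2M$ is at least $L/4$.

In $\mathcal M_0$, each action other than RESET in a leaf leads to $g$ with probability $p=1/((1+16\varepsilon)\lambda)$, and otherwise stays in the leaf. In $\mathcal M_x$, one of these $Mb$ pairs, $x$, has probability $p'=1/\lambda$ instead. Unspecified actions lead to $s_0$. There are $\ell+2M\le N(\ell)$ states, so these MDPs have growth $N$. In $\mathcal M_x$ we have $g\in\mathcal S_L^\circ$.

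Suppose a policy with finite hitting time first enters $g$ through $x$ with probability $\phi$. In expectation it uses $x$ exactly $\phi/p'$ times and the other pairs $(1-\phi)/p$ times. Its hitting time is therefore at least $L+16\varepsilon\lambda(1-\phi)$. A $(1+\varepsilon)L$-step policy must have $\phi\ge3/4$.

After at most $T^\circ$ steps of learning, reset, run the policy for $g$ for $\lceil16L\rceil$ steps, and name the pair through which it enters $g$. This takes $T'\le T^\circ+16L+2$ steps. In $\mathcal M_x$ it names $x$ with probability at least $\frac34(\frac34-\frac18)=\frac{15}{32}$. In $\mathcal M_0$ the probability of naming $x$, averaged over $x$, is at most $1/(Mb)\le1/8$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give

$$\frac13\le\sqrt{\frac{T'\,\mathrm{kl}(p,p')}{2Mb}},\qquad\text{where}\quad \mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{512\varepsilon^2}\lambda.$$

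Thus $T'=\Omega(ALN(\ell)/\varepsilon^2)$. For large $L$ the same holds for $T^\circ$. ■

### A.3. Proof of Proposition 7

**Proof** Let $\pi$ be a policy on $C$ with $|C|\le n$ and $\tau(g|\pi)\le L$. Put $L'=(n+1)(L+1)$ and $U=(C\cup\{g\})\setminus\mathcal S^\rightarrow_{L'}$, and suppose $g\in U$.

The policy reaches $U$ in at most $L$ expected steps, and until then it resets outside $\mathcal S_{L'}^\rightarrow$. Some $u\in U$ is the first state visited in $U$ with probability at least $1/(n+1)$. Reset and start again whenever another state of $U$ comes first. This is a policy on $\mathcal S_{L'}^\rightarrow$, and by Wald's identity it reaches $u$ in at most $L'$ expected steps. So $u\in\mathcal S_{L'}^\rightarrow$, a contradiction. ■

### A.4. Proof of Proposition 9

We use the main theorem of Cai et al. (2022) in the following special case. Suppose a unit-cost MDP with RESET has $A'$ actions and a known finite set of $S'$ states, all in $\mathcal S_{L'}^\rightarrow$. Let $\varepsilon'\in(0,1)$. With probability at least $1-\delta$, their algorithm VALAE stops after

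$$T'=\tilde O\big(L'S'A'/\varepsilon'^2+L'S'^2A'/\varepsilon'+L'^3S'^2A'\big)$$

steps and returns, for every state, a policy whose hitting time is within $\varepsilon'L'$ of optimal.

**Proof** We have $|\mathcal G|\le S$. Build an MDP $\mathcal M'$ on $\mathcal G\cup\{\bot\}$ by merging all states outside $\mathcal G$ into $\bot$, where every action leads to $s_0$. Add a new action in $s_0$ that starts a deterministic path through $\lceil2L\rceil$ virtual states. The path ends at the root of a balanced binary tree of virtual states whose leaves are $\mathcal G\cup\{\bot\}$. Unspecified actions lead to $s_0$. Then $\mathcal M'$ has $O(S)$ states, all in $\mathcal S_{L'}^\rightarrow$ for some $L'$ with $2L\le L'=O(L+\log S)$.

The learner can simulate $\mathcal M'$. It remains in $s_0$ during virtual steps. When the simulation leaves the tree at $s\in\mathcal G$, it runs the given policy until it reaches $s$. This takes at most $2L$ real steps in expectation, no more than the preceding virtual steps. So a simulation takes no more real steps in expectation than it takes steps in $\mathcal M'$. In particular, each policy in $\mathcal M'$ for a state of $\mathcal G$ yields a real policy that is at least as fast.

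Policies on $\mathcal S_L^\circ$ are available in $\mathcal M'$, so the states of $\mathcal S_L^\circ$ have optimal hitting time at most $L$ there. Run VALAE on $\mathcal M'$ with $\varepsilon'=\varepsilon L/L'$ and $\delta=1/20$, and cut it off after $T'$ simulated steps. By Markov's inequality it uses more than $20T'$ real steps with probability at most $1/20$. ■

### A.5. Proof of Corollary 10

**Proof** In Theorem 4 we have $k=O(\log L)$, which gives $T^\circ=\Omega\big(AL\,(L^{d+1}/\log L)^d\big)$ for all $\varepsilon\in(0,1]$. For fixed $\varepsilon$, Theorem 8 with $n=\lfloor N(L)\rfloor$ has $R=O(L^{d+1})$. This proves the first claim.

For the second claim, the lower bound follows by adding Proposition 5. For the upper bound, apply Theorem 8 with accuracy $1$ and $\delta=1/10$, and then Proposition 9. The total is

$$\tilde O\big(A\,[\,L^{d^2+d+1}+L^{d+1}/\varepsilon^2+L^{2d+1}/\varepsilon+L^{2d+3}\,]\big).$$

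Here $L^{2d+1}/\varepsilon\le L^{d+1}/\varepsilon^2+L^{3d+1}$. For $d\ge2$, both $3d+1$ and $2d+3$ are at most $d^2+d+1$. ■

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 12

**Proof** For each pair $(s,a)$, draw in advance an infinite sequence of independent samples from $P(\cdot|s,a)$. Let the $i$-th real execution of the pair return the $i$-th sample. Every queue is then a prefix of its sequence.

Given these sequences, a replay is determined by its *configuration*: the plan $\pi$ and the numbers $q(s)=\min\{|Q(s,\pi(s))|,m\Gamma\}$ for $s\in C_\pi$. The set $\mathcal S_R$ is not random, and at most $(AN(R)(m\Gamma+1))^n$ configurations have $C_\pi\subseteq\mathcal S_R$.

Fix one configuration. For the analysis, complete each stalled episode to $\Gamma$ steps using independent auxiliary samples. Every random transition then uses a previously unread sample, chosen on the basis of the past. The $m$ completed episodes are therefore independent episodes of $\pi$.

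*Part (i).* Any $m$ episodes contain at most $m(\Gamma+1)$ states. The events $\{T_U\le t\}$, for $|U|\le n$ and $t\le\Gamma$, thus pick out at most $(\Gamma+1)(m\Gamma+m+1)^n$ subsets of the episodes. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the frequencies of all these events are within $\eta$ of their probabilities, except with probability

$$8(\Gamma+1)(m\Gamma+m+1)^ne^{-m\eta^2/32}. \tag{5}$$

Undoing the completion can only lower a frequency, and lowers it by at most $\sigma$. This gives (i).

*Part (ii).* Fix a set $B\subseteq C_\pi$ with $h_\pi(B)\ge\eta$ and $q(s)\ge3m\mu_\pi(s)$ for all $s\in B$. We bound the probability that the replay stalls at every state of $B$.

Let $T_B^+$ be the first time $t\ge1$ with $X_t\in B$, and write $\mathrm E_s$ for expectation from the initial state $s$. Define $f=0$ outside $B$, and

$$f(s)=\frac{\mathrm E_s\min\{T_B^+,\Gamma\}}\Gamma\quad(s\in B),\qquad \nu=\sum_{s\in B}\mu_\pi(s)f(s),\qquad Z=\sum_{t<\Gamma}f(X_t).$$

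Along an infinite trajectory, let $\Delta_t=0$ if $X_t\notin B$. Otherwise let $\Delta_t$ be the time until the next visit to $B$, truncated at $\Gamma$. By the Markov property, $\mathrm E f(X_t)=\mathrm E\Delta_t/\Gamma$ from any initial state. We use two facts that hold on every trajectory.

- We have $\sum_{t<\Gamma}\Delta_t\le2\Gamma$. The gaps between visits before time $\Gamma$ sum to at most $\Gamma$, and the last such visit contributes at most $\Gamma$.
- If $T_B\le\Gamma$, then $\sum_{t<2\Gamma}\Delta_t\ge\Gamma$. Either some gap is truncated and contributes $\Gamma$, or the gaps cover the interval from $T_B$ to $2\Gamma$.

The first fact gives $\mathrm E_sZ\le2$ for all $s$. The second gives $\nu\ge h_\pi(B)\ge\eta$. Also $\mathrm E_{s_0}Z\le\nu$.

We now apply the moment argument of Khas'minskii's lemma. Summing out the latest time first and using the Markov property,

$$\mathrm E_{s_0}Z^j\le j!\sum_{t_1\le\dots\le t_j<\Gamma}\mathrm E_{s_0}\prod_{i=1}^jf(X_{t_i})\le j!\,\nu\,2^{j-1}.$$

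Hence $\mathrm E_{s_0}e^{Z/4}\le1+\nu/2\le e^{\nu/2}$.

Let $Z_1,\dots,Z_m$ be the values of $Z$ on the completed episodes. If the replay stalls at every $s\in B$, then it has read all $q(s)$ entries there, so

$$\sum_iZ_i\ge\sum_{s\in B}q(s)f(s)\ge3m\nu.$$

By Markov's inequality, this has probability at most $e^{m\nu/2-3m\nu/4}\le e^{-m\eta/4}$.

A stall at $s$ implies $q(s)=|Q(s,\pi(s))|$. A union bound over $B$ therefore shows that (ii) fails for the configuration with probability at most $2^ne^{-m\eta/4}$.

Add this to (5) and multiply by the number of configurations. The total failure probability is at most $\exp\big(O(n(\iota+\log c_0))-c_0n\iota/32\big)$, which is at most $\delta/2$ for a sufficiently large absolute constant $c_0$. ■

### B.2. Proof of Lemma 13

**Proof** Given the past, the $6m$ episodes of the round are independent. Write $h=h_\pi(s)$ and $\mu=\mu_\pi(s)$. The number of episodes that visit $s$ by time $\Gamma$ is binomial with mean $6mh$.

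If $h<\theta/12$, then $2eh/\theta<1/2$. The state is therefore added with probability at most

$$(2eh/\theta)^{3\theta m}\le(4eh/\theta)\,2^{-3\theta m}.$$

Since $\sum_sh_\pi(s)\le\Gamma+1$, part (i) fails with probability at most $4e(\Gamma+1)\theta^{-1}2^{-3\theta m}$.

At most $(\Gamma+1)/\theta$ states have $h\ge\theta$. By the Chernoff bound for the lower tail, each of them misses the threshold $3\theta m$ with probability at most $e^{-3\theta m/4}$.

For such a state, let $Y$ be the number of visits to it at times $t<2\Gamma$ in one episode, so that $\mathrm EY=\mu$. Let $G$ be the expected number of visits at times $t<\Gamma$ when starting from $s$. Stopping at the first visit to $s$ shows that $\mu\ge hG$. It also shows that any $\Gamma$ consecutive times contain at most $G$ visits in expectation, from any initial state. Hence

$$\mathrm EY^2\le2\sum_{t\le t'<2\Gamma}\Pr(X_t=X_{t'}=s)\le4\mu G\le4\mu^2/h.$$

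Independent nonnegative variables satisfy (Maurer, 2003)

$$\Pr\Big(\sum_iY_i\le\sum_i\mathrm EY_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathrm EY_i^2}\Big).$$

With $x=3m\mu$, the round contains fewer than $3m\mu$ such visits with probability at most $e^{-3\theta m/16}$. If $s\in C_\pi$, each visit adds an entry to $Q(s,\pi(s))$.

The failure probabilities sum to at most $(4e+2)(\Gamma+1)\theta^{-1}e^{-\theta m/6}\le2Re^{-\theta m/6}$. ■
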